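# Generalized Complementary Attitude Filter with Non-Monotone Integral Gain

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Attitude and gyro bias are commonly estimated with the multiplicative extended Kalman filter (MEKF) [1, 2] or with the nonlinear complementary filter of Mahony, Hamel, and Pflimlin [3]. Other methods are surveyed in [4]. The MEKF computes matrix gains from a covariance, but the usual convergence proofs for such filters are local [5–7]. The complementary filter uses constant scalar gains and converges from almost every initial error. It has since been extended to state-dependent gains in the absence of bias [8], to dynamic compensators [9], and to moving reference directions [10]. Global convergence has been obtained by changing the estimator, through jumps [11], states outside the rotation group [12], or an auxiliary observer [13].

Jensen [14] connected the two filters by allowing time-varying matrix gains in the complementary filter. That stability theorem, which appears to remain the most general one for a time-varying integral gain $K_I$ in this filter, requires $K_I$ to be symmetric with $\dot K_I\succeq0$. Such a gain can never be turned down or oscillate, and the condition excludes the full MEKF.

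This work determines how far the condition can be relaxed without changing the filter. Throughout, the measurements are noise-free, the bias is constant, the motion is bounded, and the measurement weight matrix has distinct eigenvalues. For bounded, uniformly positive definite gains, and for rates $\rho(t)\ge0$ such that $t\rho(t)$ has a finite or infinite limit, the inequality $\dot K_I\succeq-\rho K_I$ guarantees almost global stability **if and only if**
$$\int_0^\infty \exp\Big(-\int_0^t\rho\Big)\,dt=\infty .$$
Thus $\rho=1/t$ is allowed, while $\rho=a/t$ is not allowed for any $a>1$. For small constant $\rho$, the worst-case range of recoverable bias errors has exact order $\rho^{-1/2}$. The stability theorem also admits a scalar factor that oscillates slowly forever, and a decaying perturbation that need not be symmetric or continuous.

The full MEKF is then treated. If the rotation is slow, the bias process noise and initial bias covariance are small, and the initial bias error is commensurate with that covariance, the MEKF converges from almost every such initial state, with no restriction on the attitude error.

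## II. Attitude Estimation

The attitude $R\in SO(3)$ maps body coordinates to inertial coordinates. The kinematics and measurements are
$$\dot R=R\omega_\times,\qquad \check\omega=\omega+b,\qquad \dot b=0,\qquad v_n=R^Tv_n^{\mathcal I},\tag{1}$$
where the $v_n^{\mathcal I}$ are known constant unit vectors. Given weights $k_n>0$ and an estimate $\hat R$, define
$$\omega_{\rm err}=\sum_nk_n\,v_n\times\hat R^Tv_n^{\mathcal I},\qquad M=\sum_nk_nv_n^{\mathcal I}(v_n^{\mathcal I})^T .$$
The eigenvalues of $M$ are assumed distinct, and the inertial axes are chosen so that
$$M=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3),\qquad 0\le\lambda_1<\lambda_2<\lambda_3 .$$
The case $\lambda_1=0$, which arises with two measured directions, is included. Prescribed signals are bounded and measurable, and differential relations hold almost everywhere.

## III. Multiplicative Extended Kalman Filter

Let the weights $k_n$ be the inverse variances assigned to the vector measurements, and let $\sigma_\omega,\sigma_b>0$ be the process noise parameters. The continuous-time MEKF [2, 14] is
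$$\dot{\hat R}=\hat R(\check\omega-\hat b+P_a\omega_{\rm err})_\times,\qquad \dot{\hat b}=P_c^T\omega_{\rm err},\tag{2}$$
$$\dot P=FP+PF^T+\operatorname{diag}(\sigma_\omega^2I,\sigma_b^2I)-P\operatorname{diag}(A,0)P,\tag{3}$$
where
$$P=\begin{bmatrix}P_a&P_c\\P_c^T&P_b\end{bmatrix},\qquad F=\begin{bmatrix}-\omega'_\times&-I\\0&0\end{bmatrix},\qquad A=\hat R^T(\operatorname{tr}(M)I-M)\hat R .$$
Here $\omega'=\check\omega-\hat b+\vartheta P_a\omega_{\rm err}$. The form in [14] has $\vartheta=1/2$, and any fixed $\vartheta\in[0,1]$ is allowed below. The integral gain $-P_c^T$ depends on the estimates and need not be symmetric or monotone.

## IV. Generalized Nonlinear Complementary Attitude Filter

The generalized filter of [14] is
$$\dot{\hat R}=\hat R(\check\omega-\hat b+K_P\omega_{\rm err})_\times,\qquad \dot{\hat b}=-K_I\omega_{\rm err}.\tag{4}$$
Introduce the errors $E=\hat RR^T$, $\tilde b=b-\hat b$, and $y=R\tilde b$, together with
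$$\Psi(E)=\operatorname{tr}(M(I-E)),\qquad g(E)_\times=ME-E^TM,\qquad H(E)=\operatorname{tr}(ME)I-E^TM .$$
Then $R\omega_{\rm err}=-g$. With $w=R\omega$, $K=RK_PR^T$, and $\Gamma=RK_IR^T$, the error dynamics are
$$\dot E=E(y-Kg)_\times,\qquad \dot y=w\times y-\Gamma g.\tag{5}$$
For bounded prescribed gains, $|y|$ changes at a bounded rate. Solutions therefore exist for all time, and the flow between two times is a locally bi-Lipschitz bijection.

The following facts are standard [3].

**Lemma 1.** *If $\dot E=Eu_\times$, then $\dot\Psi=g^Tu$ and $\dot g=Hu$. The zeros of $g$ are $E_0=I$ and $E_i=2e_ie_i^T-I$, $i=1,2,3$. Each $H_i=H(E_i)$ is symmetric and invertible, $H_0\succ0$, and $H_1,H_2,H_3$ each have a negative eigenvalue. For some $c>0$,*
$$H^TH+|g|^2I\succeq cI,\qquad |g(E)|\ge c\min_i\|E-E_i\| .$$

*Proof.* The derivatives follow from the identities in the Appendix. If $g=0$, then $ME$ is symmetric with square $M^2$. It commutes with $M^2$ and is therefore diagonal. Since $\lambda_2,\lambda_3>0$, the rotation $E$ is diagonal too. The eigenvalues of $H_0$ are the pairwise sums of the $\lambda_j$. Those of $H_i$ are $-\lambda_j-\lambda_l$, $\lambda_i-\lambda_j$, and $\lambda_i-\lambda_l$, where $\{i,j,l\}=\{1,2,3\}$. The two bounds follow from the invertibility of the $H_i$ and compactness. ∎

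Consider integral gains of the form
$$K_I=\kappa S+L,$$
where the scalar $\kappa$ and the symmetric matrix $S$ are locally absolutely continuous, and $L$ is any matrix. For a fixed $m\ge1$, the standing bounds are
$$|\omega|\le m,\quad \|K_P\|\le m,\quad \mathbb P_s(K_P)\succeq I/m,\quad 1\le\kappa\le m,\quad I/m\preceq S\preceq mI.\tag{6}$$
The lower bound on $\kappa$ is only a normalization.

**Theorem 1 (Stability with non-monotone gain).** *There are $\gamma,c_0>0$, depending only on $M$ and $m$, with the following property. Let the gains be functions of time. Suppose that, for $t\ge t_0$, the bounds (6) hold and*
$$\dot\kappa\ge-\gamma\kappa,\qquad \dot S\succeq-\rho S,\qquad p:=\rho+\|L\|^2/c_0\le\gamma\tag{7}$$
*for some function $\rho\ge0$. Set*
$$N=\int_{t_0}^\infty\exp\Big(-\int_{t_0}^tp\Big)dt\in[1/\gamma,\infty].$$

*(a) The equilibrium $(I,0)$ of (5) is uniformly locally exponentially stable.*

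*(b) Every solution with $|\tilde b(t_0)|^2\le c_0N$ converges to one of the four equilibria $(E_i,0)$.*

*(c) The initial errors that lead to $(E_i,0)$ with $i\ne0$ form a set of measure zero.*

*In particular, $(I,0)$ is almost globally asymptotically stable if $N=\infty$.*

The setting of [14] is the case $\kappa=1$, $L=0$, $\rho=0$. The bounds on $\dot K_P$, $\dot K_I$, and $\ddot K_I$ assumed there are not needed.

The proof strengthens an energy function by a cross term, a standard device [15], and uses a Chetaev-type quadratic form [16] at the saddles. The main step is to find an energy in which changes of $\kappa$ have a bounded effect, however large the bias error is.

*Proof.* Let $c$ and $C$ denote positive constants depending only on $M$ and $m$, whose values may change between occurrences. Take $\gamma,c_0\le1$, so that $\|L\|\le1$. Put
$$T=\tfrac12\tilde b^TS^{-1}\tilde b,\qquad \Phi=\max\Psi-\Psi,\qquad s=\frac{|y|^2}{1+|y|^2}.$$

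*Step 1: the energy.* By (5) and (7),
$$\dot T\le-\kappa y^Tg+\mathcal R,\qquad \dot\Phi=-y^Tg+g^TKg,\qquad \mathcal R:=\rho T+m\|L\||y||g|.$$
For $Y=T-\kappa\Phi$, it follows that
$$\dot Y\le-\kappa g^TKg+\gamma\kappa\Phi+\mathcal R,\qquad \frac d{dt}\frac Y\kappa\le-g^TKg+\frac{\gamma T+\mathcal R}{\kappa}.$$
Define $U_0=\max(Y,Y/\kappa)$. This function is locally absolutely continuous, and $U_0-T$ is bounded. It equals $Y$ when $\kappa\Phi\le T$ and $Y/\kappa$ when $T<\kappa\Phi$. In both cases the term containing $\gamma$ is at most $\gamma\min(T,\kappa\Phi)\le C\gamma s$. Hence
$$\dot U_0\le-|g|^2/m+C\gamma s+\mathcal R.\tag{8}$$

*Step 2: the cross term.* The function $\chi=g^THy/(1+|y|^2)$ is bounded. Along (5),
$$\dot g=H(y-Kg),\qquad \|\dot H\|+|\dot y|\le C(|y|+|g|),\qquad \Big|\frac d{dt}|y|^2\Big|\le C|y||g| .$$
Since $g$ is bounded, Lemma 1 and Young's inequality give
$$\dot\chi\ge\frac{|Hy|^2}{1+|y|^2}-C|g|\sqrt s-C|g|^2\ge cs-C|g|^2.\tag{9}$$
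Let $U=U_0-\epsilon\chi+\text{const}$. Choose $\epsilon>0$ so that the last term of (9) uses at most half of the dissipation in (8). Also note that
$$m\|L\||y||g|\le\frac{|g|^2}{4m}+2m^4\|L\|^2T .$$
For $c_0\le1/(2m^4)$, small $\gamma$, and a suitable additive constant, these estimates yield
$$T\le U\le T+C_1,\qquad \dot U\le-c_1(|g|^2+s)+pT,\tag{10}$$
where $c_1$ and $C_1$ depend only on $M$ and $m$.

*Step 3: convergence.* If $U\ge C_1+1$, then $T\ge1$, so $s$ is bounded below and $\dot U\le pU-c_2$ for some $c_2>0$. If this held for all $t\ge t_0$, integration and $U\ge0$ would give $U(t_0)\ge c_2N$. This is impossible when $N=\infty$. When $N<\infty$, the hypothesis of (b) and $N\ge1/\gamma$ give
$$U(t_0)\le(mc_0/2+C_1\gamma)N<c_2N,$$
provided $c_0$ and $\gamma$ are small. Thus the solution reaches $U\le C_1+1$.

On $U\le C_1+2$, one has $pT\le C\gamma s$. For small $\gamma$, (10) then gives $\dot U\le-\frac12c_1(|g|^2+s)$. The solution therefore stays in $U\le C_1+1$, and $\int(|g|^2+|y|^2)\,dt<\infty$. As $\dot g$ and $\dot y$ are bounded, Barbalat's lemma [16] gives $g,y\to0$. The zeros of $g$ are isolated, which proves (b).

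*Step 4: the equilibria.* Write $E=E_i\exp(x_\times)$. In the ball $|(x,y)|\le\delta$, system (5) is
$$\dot x=y-KH_ix,\qquad \dot y=w\times y-\Gamma H_ix,$$
plus a remainder with Lipschitz constant at most $C\delta$. For the difference $(\bar x,\bar y)$ of two solutions in this ball, set
$$q=\tfrac12\bar x^TH_i\bar x+\frac1{2\kappa}\bar y^TRS^{-1}R^T\bar y-\epsilon'\bar x^T\bar y .$$
The terms $\pm\bar y^TH_i\bar x$ cancel in $\dot q$, and $H_i$ is invertible. Therefore
$$\dot q\le-c|\bar x|^2-\epsilon'|\bar y|^2+C\epsilon'|\bar x|(|\bar x|+|\bar y|)+C(\sqrt\gamma+\delta)(|\bar x|^2+|\bar y|^2).$$
Choosing $\epsilon'$ small, and then $\gamma$ and $\delta$ small, gives
$$\dot q\le-c(|\bar x|^2+|\bar y|^2)\le-c'|q|,\qquad c'>0.\tag{11}$$
For $i=0$ and small $\epsilon'$, the form $q$ is uniformly positive definite. Comparison with the equilibrium solution proves (a).

For $i\ne0$, choose $u$ with $u^TH_iu<0$. For each integer $j\ge t_0$, let $\Sigma_{ij}$ be the closed set of states at time $j$ whose solutions stay in the ball thereafter. If two points of $\Sigma_{ij}$ differed by a nonzero multiple of $(u,0)$, then $q(j)<0$. By (11), $q$ would tend to $-\infty$, although it is bounded in the ball. Thus $\Sigma_{ij}$ meets each line in this direction at most once, and it is null by Fubini's theorem. The set in (c) lies in countably many preimages of these sets under the flow, so it is null. ∎

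The time $t_0$ may be taken as late as desired. Almost global stability therefore holds, under (6) and $\dot\kappa\ge-\gamma\kappa$, in each of the following cases:

- $tS(t)$ is eventually nondecreasing, $L\to0$, and $\int\|L\|^2dt<\infty$.
- $S$ is constant and $\|L\|=o(t^{-1/2})$.

The next theorem shows that $N$ is the correct quantity. The failure occurs on an open set, with a gain whose eigenvalues never change.

**Theorem 2 (Divergence when $N$ is finite).** *Fix $M$ and $K_P=kI$ with $k>0$. There are a constant symmetric matrix $\Gamma\succ0$, which can be taken arbitrarily close to $I$, a vector $w_0$, and constants $C_*,t_*$ with the following property. Suppose $t_0\ge t_*$, $0\le\rho(t)\le3/(2t)$ for $t\ge t_0$, and*
$$N=\int_{t_0}^\infty\frac{dt}{\varphi(t)}\le t_0^{3/2},\qquad \varphi(t):=\exp\int_{t_0}^t\rho .$$
*Prescribe the motion by $\dot R=\rho(w_0)_\times R$, and let $K_I(t)=R(t)^T\Gamma R(t)$. Then $-\rho K_I\preceq\dot K_I\preceq\rho K_I$. Moreover, $|\tilde b|\to\infty$ from a nonempty open set of initial errors satisfying $|\tilde b(t_0)|^2\le C_*N$.*

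The idea is to hold the bias error in the direction where the turning gain adds energy fastest. The fast rotation of $E$ is removed by the usual near-identity substitution of averaging theory [16].

*Proof. Step 1: the gain.* For $a>1$, start with
$$\Gamma=\operatorname{diag}(a^2,1,1),\qquad w_0=\frac{a}{a^2-1}e_3 .$$
Put $J=\Gamma^{-1}$ and $G=J(w_0)_\times-(w_0)_\times J$. The only nonzero entries of $G$ are $G_{12}=G_{21}=1/a$. Thus $-J\preceq G\preceq J$, and $J-G$ annihilates $(a,1,0)^T$. On the plane orthogonal to this vector, the quadratic form $\Gamma$ has the unequal eigenvalues $1$ and $2a^2/(1+a^2)$. A common rotation of $\Gamma$ and $w_0$ therefore arranges that
$$-J\preceq G\preceq J,\qquad (J-G)e_3=0,\qquad \Gamma_{12}<0.\tag{12}$$
Since $\frac d{dt}K_I^{-1}=\rho R^TGR$, the bounds on $\dot K_I$ follow. For $V=\Psi+\frac12y^TJy$, equation (5) gives
$$\dot V-\rho V=-k|g|^2-\rho\Psi-\tfrac12\rho\,y^T(J-G)y\le0.\tag{13}$$

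*Step 2: a trapping region.* Let $\mathcal G(X)$ be the linear map defined by $\mathcal G(X)_\times=MX-X^TM$, so that $g=\mathcal G(E)$. Define
$$r=|y|,\quad \nu=y/r,\quad \Pi=I-\nu\nu^T,\quad h=E\nu,\quad h_*=\frac{M\nu}{|M\nu|},\quad Z=-\frac{E\nu_\times}{r}.$$
Set $d=h+kZMh-h_*$, and let $z\in\mathbb R^2$ consist of the first two components of
$$\bar\nu=\nu+\Pi\Gamma\mathcal G(Z)/r .$$
Let $\Gamma_\perp$ be the upper left $2\times2$ block of $\Gamma$, and put
$$B=\Gamma_\perp\begin{bmatrix}0&-\ell_2\\\ell_1&0\end{bmatrix},\qquad \ell_j=\frac{\lambda_3^2-\lambda_j^2}{\lambda_3}.$$
Here $\det B>0$ and $\operatorname{tr}B=\Gamma_{12}(\ell_1-\ell_2)<0$. Hence there is $Q\succ0$ with $QB+B^TQ=-I$.

Let $\beta=2(k\max|g|^2+\max\Psi)$. Consider a solution for as long as $\nu_3>0$ and
$$\beta N<V/\varphi<4\beta N,\qquad |d|<t^{-1/4},\qquad z^TQz<t^{-1/4}.\tag{14}$$
In what follows, $t_*$ is large and all implied constants are independent of $t_0$ and $\rho$.

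The bound on $\rho$ gives $N\ge2t_0$, and the monotonicity of $\varphi$ gives $N\varphi(t)\ge t-t_0$. Thus $t/2\le N\varphi\le t^{3/2}$, and (14) implies
$$ct^{1/2}\le r\le Ct^{3/4},\quad Z=O(t^{-1/2}),\quad \bar\nu-\nu=O(t^{-1}),\quad |\nu-e_3|=O(t^{-1/8}).$$
In particular, $\nu_3$ cannot reach zero while (14) holds.

*Step 3: the bound on $d$ persists.* One has $\dot r=O(1)$ and
$$\dot\nu=\rho w_0\times\nu-\Pi\Gamma g/r=O(t^{-1/2}).$$
Using $-\nu_\times^2=\Pi$ and $Eg_\times\nu=EMh-M\nu$, differentiation gives
$$\dot Z=E-h\nu^T+O(t^{-1/2}),\qquad \dot h=k(M\nu-EMh)+O(t^{-1/2}).\tag{15}$$
Since $\dot h_*=O(t^{-1/2})$, it follows that
$$\dot d=k|M\nu|(I-hh^T)h_*+O(t^{-1/2}).$$
For unit vectors, $(I-hh^T)h_*=-(h-h_*)+\frac12|h-h_*|^2h$. Also $h-h_*=d+O(t^{-1/2})$. Hence
$$\dot d=-k|M\nu|d+O(t^{-1/2}).$$
Thus $t^{1/4}|d|$ decreases whenever it lies in $[1/2,1]$.

*Step 4: the bound on $z$ persists.* By (15),
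$$g-\mathcal G(\dot Z)=\nu\times Mh+O(t^{-1/2}).$$
As $r\rho=O(t^{-1/4})$ and $h-h_*=O(t^{-1/4})$, differentiation of $\bar\nu$ yields
$$r\dot{\bar\nu}=-\Pi\Gamma\,\frac{\nu\times M^2\nu}{|M\nu|}+O(t^{-1/4}).$$
Near $e_3$, the fraction equals $(\ell_2\nu_2,-\ell_1\nu_1,0)^T+O(|\nu-e_3|^2)$. Consequently,
$$r\dot z=Bz+O(t^{-1/4}).$$
When $t^{1/4}z^TQz\in[1/2,1]$, the derivative of this quantity is at most $1/(4t)-c/r$. This is negative because $r\le Ct^{3/4}$.

*Step 5: the energy bounds persist.* By (12), $y^T(J-G)y=O(t^{-1/4})V$. Equation (13) then gives
$$0\ge\frac d{dt}\log\frac V\varphi\ge-\frac1{2N\varphi}-Ct^{-5/4}.$$
The total decrease of the logarithm is at most $\frac12+Ct_0^{-1/4}<\log3$. A solution starting in (14) with $3\beta N<V(t_0)<4\beta N$ therefore never leaves (14), and $r\ge ct^{1/2}$ for all later times.

These initial conditions form an open set. It contains $E=I$, $y=re_3$ for suitable $r$, since at that point $d=O(t_0^{-1/2})$ and $z=O(t_0^{-1})$. ∎

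Following the terminology of phase-locked loops [17], call the *pull-in range* the largest radius such that almost every initial error with $|\tilde b|$ below that radius converges to $(I,0)$.

**Corollary 1.** *Consider bounded motions and bounded, uniformly positive definite gains, with $K_I$ symmetric, locally absolutely continuous, and satisfying $\dot K_I\succeq-\rho K_I$.*

*(a) Suppose $\rho\ge0$ is bounded and $t\rho(t)$ has a limit in $[0,\infty]$. Every such filter is almost globally asymptotically stable if and only if $\int_0^\infty\exp(-\int_0^t\rho)\,dt=\infty$.*

*(b) Fix $m>1$ in (6), with $K_I=S$. For small constant $\rho>0$, the infimum of the pull-in range over this class lies between $c\rho^{-1/2}$ and $C\rho^{-1/2}$, where $c,C>0$ depend only on $M$ and $m$.*

*Proof.* If the integral in (a) diverges, the limit of $t\rho$ is at most one. Then $\rho\to0$, and Theorem 1 applies for large $t_0$.

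If the integral converges, it also converges for $\rho_1=\min(\rho,3/(2t))$. Indeed, either $\rho_1=\rho$ eventually or $\rho_1\ge5/(4t)$ eventually. The corresponding $N$ is $o(t_0^{3/2})$, because it is a vanishing tail integral multiplied by a factor $O(t_0^{3/2})$. Apply Theorem 2 to $\rho_1$, keeping the body and the gain fixed before $t_0$.

In (b), Theorem 1 with $N=1/\rho$ gives the lower bound. For the upper bound, apply Theorem 2 with $k=1$, the rate $3/(2t)$, and $t_0=3/(2\rho)$, and shift the time origin to $t_0$. In this case $N=3/\rho$. ∎

The restrictions on $\kappa$ and $L$ cannot be dropped from Theorem 1(b) either. Take $R=I$, $K_P=kI$, $K_I=k_II$, $E=\exp(\theta(e_3)_\times)$, and $y=re_3$. With $a=\lambda_1+\lambda_2$, system (5) reduces to
$$\dot\theta=r-ka\sin\theta,\qquad \dot r=-k_Ia\sin\theta .$$
Solve this with $k_I=1-\mu a\sin\theta/r$ and large $r(0)$, and then regard $k_I$ as a prescribed function of time. The energy $V=r^2/2+a(1-\cos\theta)$ satisfies $\dot V=(\mu-k)a^2\sin^2\theta$.

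- For $\mu=k$, the error never converges, although $|\dot k_I|/k_I\le ka+O(1/r(0))$. Thus $\gamma$ cannot exceed $ka$.
- For $\mu=2k$, the mean of $\sin^2\theta$ over each revolution is bounded below, so $r$ grows like $t^{1/2}$. Here $k_I-1=O(t^{-1/2})$, so the order $o(t^{-1/2})$ for $L$ is sharp.
- For $\mu=0$, the point $(\theta,r)=(\pi,0)$ is a saddle with a stable curve. The domain of attraction, stated in [14] as the complement of three points, must therefore be understood up to a null set.

The full MEKF needs a separate argument, because its gains depend on the state and can change quickly during an attitude transient.

**Theorem 3 (Full MEKF).** *Fix $M$, $\sigma_\omega$, and any $m>1$. There are $\eta,\varepsilon>0$ such that the following holds whenever $|\omega(t)|\le\eta$ and $0<\sigma_b<m\varepsilon$. Let $\mathcal O$ be the open set of initial states $(E,\tilde b,P)$ with arbitrary $E\in SO(3)$, with $P\succ0$, and with*
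$$\frac Im\prec P_a\prec mI,\qquad \frac{\sigma_b}mI\prec P_b\prec\varepsilon I,\qquad \|P_cP_b^{-1}\|<m,\qquad \tilde b^TP_b^{-1}\tilde b<m .$$
*Every solution of (2)–(3) starting in $\mathcal O$ has $\tilde b\to0$ and $E\to E_i$ for some $i$. For almost every initial state in $\mathcal O$, the limit is $E=I$.*

The exceptional set is measured in the joint space of errors and covariances. The variable $X$ below comes from Friedland's separation of the bias [18]. The last step uses a form of the contraction property of Riccati equations [19].

*Proof.* Rescaling time, and adjusting $m$, reduces the problem to $\sigma_\omega=1$. Constants $c,C$ depend only on $M$ and $m$. Put
$$\Lambda=P_b^{-1},\qquad X=-P_c\Lambda,\qquad D=X-P_a .$$
Then $K_P=P_a$ and $K_I=P_bX^T$. Equation (3) becomes
$$\begin{aligned}
\dot P_a&=P_a\omega'_\times-\omega'_\times P_a+I-P_aAP_a+\Delta_1,\\
\dot X&=-(\omega'_\times+P_aA)X+I+\Delta_2,\\
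\dot\Lambda&=X^TAX-\sigma_b^2\Lambda^2,
\end{aligned}\tag{16}$$
where $\Delta_1=XP_b+P_bX^T$ and $\Delta_2=XP_bX^TAX-\sigma_b^2X\Lambda$. Subtraction gives
$$\dot D=-(\omega'_\times+P_aA)D-P_a\omega'_\times+\Delta_2-\Delta_1 .$$
The constant $\eta\le1/2$ is chosen first, and $\varepsilon\le\eta$ afterward. Work on the maximal interval on which the solution exists, $P\succ0$, and
$$|y|<\eta,\qquad \|\Delta_1\|<\eta,\qquad \|\Delta_2\|<\eta.\tag{17}$$
These conditions hold initially if $\varepsilon$ is small.

*Step 1: the attitude covariance.* The eigenvalues of $A$ are those of $H_0$. By (16), each extreme eigenvalue $\lambda$ of $P_a$ satisfies $\frac12-C\lambda^2\le\dot\lambda\le\frac32-c\lambda^2$. Hence $cI\preceq P_a\preceq CI$, and $|\omega'|\le2\eta+C|g|$.

Let $W=\operatorname{tr}(D^TP_a^{-1}D)$. The homogeneous rotation terms cancel in its derivative, leaving
$$\dot W=-\operatorname{tr}\big(D^T[A+P_a^{-1}(I+\Delta_1)P_a^{-1}]D\big)+2\operatorname{tr}\big(D^T[-\omega'_\times+P_a^{-1}(\Delta_2-\Delta_1)]\big).$$
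Thus $\dot W\le-cW+C\eta^2+C|g|^2$, so $W$, $D$, and $X$ are bounded by $C$. For a suitable constant $C_2$, the function $W_+=\max(W-C_2\eta^2,0)$ satisfies
$$\dot W_+\le-cW_++C|g|^2.\tag{18}$$

*Step 2: the bias covariance.* The largest eigenvalue of $\Lambda$ obeys $\dot\lambda\le C-\sigma_b^2\lambda^2$. Therefore $\sigma_b\Lambda\preceq CI$.

For a unit vector $u$, (16) gives $u^T\dot Xu\ge\frac12-C|Xu|$. For a small fixed $\alpha>0$, the matrix $\Lambda_1=\Lambda+\alpha(X+X^T)$ then satisfies
$$u^T\dot\Lambda_1u\ge c|Xu|^2+\alpha-C\alpha|Xu|-\sigma_b^2|\Lambda u|^2\ge\alpha/2-\sigma_b^2|\Lambda u|^2 .$$
Its least eigenvalue starts above $1/\varepsilon-C$ and obeys $\dot\lambda\ge\alpha/2-\sigma_b^2(|\lambda|+C)^2$. Since $\sigma_b<m\varepsilon$, it stays above $c/\varepsilon$. For small $\varepsilon$, this proves
$$c\sigma_bI\preceq P_b\preceq C\varepsilon I,\qquad \|K_I\|+\|\Delta_1\|+\|\Delta_2\|\le C\varepsilon.\tag{19}$$
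The Schur complement $P_a-XP_bX^T$ is at least $cI$. Thus $P$ and $P^{-1}$ are bounded, the latter by a constant that may depend on $\sigma_b$.

*Step 3: the errors.* Choose a smooth map $\zeta:SO(3)\to\mathbb R^3$ that equals the exponential coordinate $x$ near each $E_i$. By Lemma 1,
$$|\zeta|\le C|g|,\qquad \dot\zeta=(I+O(|g|))(y-Kg).$$
Write $\Omega=|y|^2+|g|^2$. Using (17) and (19),
$$\frac d{dt}(y^T\zeta)=|y|^2-y^TKg+O(\eta\Omega).$$
Next, $\Lambda\dot{\tilde b}=X^T\omega_{\rm err}$ and $X^TAX-P_aAP_a=O(\|D\|)$. Hence (16) gives
$$\frac d{dt}\,\tfrac12\tilde b^T(\Lambda+P_a)\tilde b\le\tfrac12|y|^2-y^TKg+C\eta\Omega+C\|D\||y|\sqrt\Omega .$$
Also $\dot\Psi\le C|y|^2-c|g|^2$. For a small fixed $\alpha'>0$, define
$$U_1=\tfrac12\tilde b^T(\Lambda+P_a)\tilde b-y^T\zeta+\alpha'\Psi .$$
The terms $y^TKg$ cancel in its derivative. Young's inequality and $|y|<\eta$ give
$$\dot U_1\le-(c-C\eta)\Omega+CW|y|^2\le-(c-C\eta)\Omega+C\eta^2W_+ .$$
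By (18), the function $U=U_1+\eta W_+$ satisfies
$$\dot U\le-(c-C\eta)\Omega-(c\eta-C\eta^2)W_+ .$$
Fix $\eta$ small enough that $\dot U\le-c\Omega$.

Since $U=\frac12\tilde b^T\Lambda\tilde b+O(1)$, the initial conditions imply $\tilde b^T\Lambda\tilde b\le C$. Hence $|y|^2\le C\varepsilon$. For small $\varepsilon$, this bound and (19) keep all three quantities in (17) below $\eta/2$, so the interval is infinite. Finally, $\int\Omega\,dt<\infty$, and Barbalat's lemma gives $y\to0$ and $E\to E_i$.

*Step 4: the exceptional set.* Take two solutions from $\mathcal O$ that stay in the ball $|(x,y)|\le\delta$ about $(E_i,0)$, $i\ne0$, after time $j$. Denote their covariances by $P,P'$ and their differences by bars. Constants $C'$ may also depend on $\sigma_b$. Put
$$\Theta=\operatorname{tr}(P^{-1}P'+P'^{-1}P)-12=\operatorname{tr}(P^{-1}\bar PP'^{-1}\bar P).$$
By Step 2, $\Theta$ is comparable to $\|\bar P\|^2$.

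If both Riccati equations had the same coefficients, then $\dot\Theta\le0$ by (20) in the Appendix. The coefficients actually differ by $O(|\bar x|+|\bar y|+\delta\|\bar P\|)$. This difference enters $\dot\Theta$ multiplied by $P^{-1}-P'^{-1}PP'^{-1}$, whose norm is at most $C'\sqrt\Theta$. With $\Xi=|\bar x|^2+|\bar y|^2+\Theta$, equations (5) and (19) therefore give
$$\begin{aligned}
\tfrac d{dt}\tfrac12\bar x^TH_i\bar x&\le-c|\bar x|^2+C|\bar y|^2+C'\delta\,\Xi,\\
\tfrac d{dt}|\bar y|^2&\le C\varepsilon|\bar x||\bar y|+C'\delta\,\Xi,\\
\dot\Theta&\le C'\sqrt\Theta\,(|\bar x|+|\bar y|)+C'\delta\,\Xi .
\end{aligned}$$
With these constants, choose $\mu>0$ such that $\mu\|H_i\|\le c$, and set $\alpha_1=(C+c)/\mu$. For $\alpha_2\in(0,1]$, the function
$$q=\tfrac12\bar x^TH_i\bar x+\alpha_1|\bar y|^2+\alpha_2\Theta$$
satisfies
$$\begin{aligned}\dot q-\mu q\le{}&-\tfrac c2|\bar x|^2-c|\bar y|^2-\mu\alpha_2\Theta+C\alpha_1\varepsilon|\bar x||\bar y|\\&+\alpha_2C'\sqrt\Theta\,(|\bar x|+|\bar y|)+(2+\alpha_1)C'\delta\,\Xi .\end{aligned}$$
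Take $\varepsilon$ small, independently of $\sigma_b$. Then take $\alpha_2$ small, and finally $\delta$ small. Young's inequality gives $\dot q\le\mu q$.

If the two states at time $j$ differed only in $x$, along a negative eigenvector of $H_i$, then $q(j)<0$ and $q\to-\infty$. This is impossible in the ball. The trapped states at time $j$ thus meet each line in that direction at most once. They form a relatively closed subset of the open image of $\mathcal O$, so they have measure zero. Pulling back by the flow and taking the union over $i$ and integers $j$ completes the proof. ∎

## V. Conclusions

The integral gain of the generalized attitude filter need not be monotone. For rates $\rho$ such that $t\rho(t)$ has a limit, an integral test decides exactly when $\dot K_I\succeq-\rho K_I$ guarantees almost global stability, and the critical rate is $1/t$. A slowly varying scalar factor may change forever. Persistent variation of the whole matrix at a small rate $\rho$ leaves a worst-case pull-in range of order $\rho^{-1/2}$.

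The full MEKF recovers from arbitrarily large attitude errors, outside a null set of initial states, under the slow-rotation and small-bias conditions of Theorem 3. No claim is made for the MEKF outside those conditions, and the constants in the theorems have not been optimized.

## Appendix

The main notation is listed below.

| Notation | Meaning |
|---|---|
| $\hat a$, $\check a$ | Estimate and measurement of $a$ |
| $u_\times$ | Matrix with $u_\times v=u\times v$ |
| $e_1,e_2,e_3$ | Standard basis |
| $\mathbb P_s(X)$ | $(X+X^T)/2$ |
| $\succeq$, $\succ$ | Semidefinite and definite order on symmetric matrices |
| $\Vert X\Vert$ | Operator norm |

For vectors $u,v$, a $3\times3$ matrix $X$, and a rotation $R$,
$$(u\times v)_\times=vu^T-uv^T,\qquad Ru_\times R^T=(Ru)_\times,\qquad \operatorname{tr}(u_\times v_\times)=-2u^Tv,$$
$$X^Tu_\times+u_\times X=\big((\operatorname{tr}(X)I-X)u\big)_\times .$$

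An extreme eigenvalue of an absolutely continuous symmetric matrix $X(t)$ is absolutely continuous. Almost everywhere, its derivative is $u^T\dot Xu$ for any corresponding unit eigenvector $u$.

Suppose $P,P'\succ0$ both solve $\dot P=FP+PF^T+\mathcal Q-P\mathcal HP$ with $\mathcal Q,\mathcal H\succeq0$. Put $\bar P=P'-P$ and $\bar\Lambda=P'^{-1}-P^{-1}$. The terms containing $F$ cancel under the trace, and direct differentiation gives
$$\frac d{dt}\operatorname{tr}(P^{-1}P'+P'^{-1}P)=-\operatorname{tr}\big(\mathcal H\bar P(P^{-1}+P'^{-1})\bar P\big)-\operatorname{tr}\big(\mathcal Q\bar\Lambda(P+P')\bar\Lambda\big)\le0.\tag{20}$$
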